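# ON THE MAXIMAL DEVIATION OF DENSITY ESTIMATES IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

The maximal standardized deviation of a kernel density estimate from its mean is shown to have a double exponential limit law when the dimension $k$ grows with the sample size $n$, up to order $\log n$. The weight function is a smooth product or the indicator of a convex body. The density, after division by a product factor in the first case, must be nearly constant across each window, and single windows and single observations must have small influence. The bandwidth need not tend to zero. For smooth products the norming constants are explicit, and the exact range of validity of Rosenblatt's (1976) constants is found. For uniform data, a fixed bandwidth and a smooth product weight with a nondegenerate peak, the law sets in sharply at a sample size $\gamma^k/(k\log k)$. The proofs rest on a limit theorem for Gaussian maxima that requires no stationarity, no local expansion of the covariance and no bound on the dimension.

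*Key words and phrases.* Density estimates, maximal deviation, growing dimension, Gaussian random field.

**1. Introduction.** Consider independent observations $X_1,\dots,X_n$ from a density $f$ on $R^k$, and the estimate

$$f_n(x)=\frac1{nb^k}\sum_{i=1}^n w\Big(\frac{x-X_i}{b}\Big)\tag{1}$$

with weight function $w$ and bandwidth $b$. Let $\sigma_n(x)^2$ be its variance, let $Q=[0,1]^k$, and set

$$Y_n(x)=\frac{f_n(x)-Ef_n(x)}{\sigma_n(x)},\qquad M_n=\sup_{x\in Q}|Y_n(x)|.\tag{2}$$

We seek the limit law of $M_n$ when $k$, $b$, $f$ and $w$ may all change with $n$. The influence of a single observation on $Y_n$ is measured by

$$s_n=\sup_{x\in Q}\frac{\|w\|_\infty}{nb^k\sigma_n(x)}.\tag{3}$$

Bickel and Rosenblatt [4] obtained the double exponential law for $k=1$, and Rosenblatt [14] obtained it for each fixed $k$. The Gaussian approximation behind these results was improved by Rio [13], by Chernozhukov, Chetverikov and Kato [7], and by Cattaneo and Yu [6]. The bounds of [7] and [8] allow $k$ to grow, but they leave the law of the Gaussian maximum undetermined. For $k$ proportional to $\log n$, Biroli and Mézard [5] have studied the estimate at a single point. We know of no limit law for $M_n$ with $k\to\infty$.

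The usual treatment of the Gaussian maximum cuts the cube into nearly independent blocks and discards thin margins between them. In high dimension these margins can hold almost all the volume. We replace the blocks by a partition of unity that depends on the field. This leads to Theorem 1, a general result on Gaussian maxima.

Theorem 2 gives the limit law of $M_n$ under assumptions A1–A3 below, provided $s_n=o((\log n)^{-5})$. Its corollary determines when the constants of [14] remain correct for smooth product weights. Theorem 3 concerns smooth product weights with a nondegenerate peak, a nearly uniform density, fixed $b$, and $k$ of order $\log n$. In that setting $s_n$ may even tend to infinity: the law persists until one observation alone can produce the maximal deviation. Deviations are measured from $Ef_n$ throughout.

Positive constants are denoted by $c$ and $C$. They never depend on $n$ or $k$. We use freely the inequalities of Borell, Dudley, Sudakov and Sudakov–Fernique (see [1], [10]). Three further results are needed. The first combines Theorem 2.1 and Proposition 2.1 of [8].

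**THEOREM A.** *Let $\xi_1,\dots,\xi_n$ be independent, identically distributed, centered vectors in $R^p$, $p\ge2$, whose components are bounded by $B$ and have variances in $[\frac12,2]$. Let $G$ be a centered Gaussian vector with unit variances whose covariances differ from those of $\xi_1$ by at most $\Delta$. Then the distribution functions of $\max_j n^{-1/2}\sum_i\xi_{ij}$ and $\max_jG_j$ differ by at most*

$$C\{n^{-1}B^2\log^5(pn)\}^{1/4}+C\{\Delta\log^2p\}^{1/2}.$$

The second is Talagrand's inequality [18].

**THEOREM B.** *Let $\xi_1,\dots,\xi_n$ be independent, identically distributed, centered vectors with $|\xi_{ij}|\le B$ and $\sum_iE\xi_{ij}^2\le2$. Then $Z=\max_j|\sum_i\xi_{ij}|$ satisfies*

$$P(|Z-EZ|>t)\le C\exp\{-ct^2/(1+B\,EZ+Bt)\}.$$

The third follows from Petty's projection inequality [12].

**THEOREM C.** *Let $K\subset R^k$ be a convex body of volume one. Let $\|h\|$ be $|h|$ times the $(k-1)$-volume of the projection of $K$ on $h^\perp$. Then $\|\cdot\|$ is a norm whose unit ball has volume at most $(2\pi/k)^{k/2}$.*

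We begin with Gaussian fields. For each $n$, let $Y$ be a centered Gaussian field with continuous paths on a compact metric space $S$. Suppose that its variance is one and that its correlation satisfies $r(x,y)<1$ for $x\ne y$. The maximum $M$ of $Y$ has a continuous distribution, and we choose $u$ so that $P(M\le u)=e^{-1}$.

Call $x$ a *peak* if $Y(x)\ge Y(y)$ whenever $r(x,y)\ge\frac12$. Let $\Lambda(v)$ be the expected number of peaks at which $Y>v$. For $\eta>0$ put

$$D(x)=\{y:\ |r(x,z)|>\eta\text{ and }|r(z,y)|>\eta\text{ for some }z\in S\}.$$

**THEOREM 1.** *Suppose that $u\to\infty$ and that, for some $\eta=o(u^{-2})$,*

$$\sup_{x\in S}E\sup_{D(x)}Y=o(u).\tag{4}$$

*Then for every real $z$,*

$$P[u(M-u)\le z]\to\exp(-e^{-z}),\qquad \Lambda(u+z/u)\to e^{-z}.\tag{5}$$

The requirement on $\eta$ corresponds to Berman's condition [3]. It cannot be relaxed to $\eta=O(u^{-2})$, as is shown by $n$ variables with common correlation $1/\log n$ (compare [11]). The weights (9) used in the proof are related to the likelihood ratio weights of Siegmund and Yakir [16].

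PROOF. Let $a$ be one plus the left side of (4), and let $\delta=(a/u)^{1/5}$. Then $\delta\to0$ and $\delta^5u\ge1$. Distances are measured by $(2-2r)^{1/2}$, and $n$ is taken large.

*The field near a high point.* By Sudakov's inequality,

$$\text{a }\delta\text{-separated subset of }D(x)\text{ has at most }\exp(C\delta^5u^2)\text{ points}.\tag{6}$$

Take a maximal set of points with pairwise correlations at most $\eta$ in absolute value, and let $p$ be its size. The Sudakov–Fernique inequality gives

$$(1-\eta)^{1/2}\{(2\log p)^{1/2}-C\}\le EM\le u+C,$$

so $\log p\le u^2/2+Cu$. The sets $D(x)$ attached to these points cover $S$. Hence a maximal $\delta$-separated set $x_1,\dots,x_m$ in $S$ has $m\le\exp(u^2/2+C\delta^5u^2)$. With $D_i=D(x_i)$, Borell's inequality yields

$$\sum_iP\big(\sup_{D_i}Y\ge u-1\big)\le\exp(C\delta^5u^2).\tag{7}$$

Let $B_i$ be the event that, for some $y,y'\in D_i$,

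$$Y(y)+\delta\,|Y(y')-r(y,y')Y(y)|>(1+\delta^2)u-1.$$

The variables $Y(y)\pm\delta\{Y(y')-r(y,y')Y(y)\}$ have variance at most $1+\delta^2$, and their supremum has mean at most $2a$. Thus $P(B_i)\le\exp\{-(1+\delta^2)u^2/2+3au\}$, and

$$\sum_iP(B_i)\le\exp(-\delta^2u^2/3).$$

Outside $B_i$, if $y\in D_i$ and $Y(y)\ge u-1$, then

$$|Y(y')-u\,r(y,y')|\le2\delta u\qquad\text{for all }y'\in D_i.\tag{8}$$

In particular, two points of $D_i$ at which $Y\ge u-1$ then have correlation at least $1-3\delta$.

*A partition of unity.* Let $S_i=\{y:r(x_i,y)\ge\frac12\}$, and let $y_i$ maximize $Y$ on $S_i$. On any fixed compact set the maximizer is almost surely unique ([9], Lemma 2.6). Put $Z_i=u(Y(y_i)-u)$, $J_i=\{j:r(x_i,x_j)\ge\frac14\}$ and

$$\pi_i=\frac{\exp\{\delta uY(x_i)\}}{\sum_{j\in J_i}\exp\{\delta uY(x_j)\}}.\tag{9}$$

Suppose that $Y(y_i)\ge u-1$ and that $B_i$ fails. The point $x_j$ nearest to $y_i$ has $j\in J_i$, and $Y(x_j)\ge(1-3\delta)u$ by (8). On the other hand, $Y(x_l)\le(1-4\delta)u$ if $l\in J_i$ and $r(x_l,y_i)<1-6\delta$. For every such $l$,

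$$\exp\{\delta uY(x_l)\}\le e^{-\delta^2u^2}\exp\{\delta uY(x_j)\}.\tag{10}$$

Let $G_i$ be the event that $B_i$ fails, $Y(y_i)\ge u-1$ and $r(x_i,y_i)\ge1-6\delta$. Using (7), and (10) with $l=i$, we obtain

$$\sum_iE[\pi_i;\ Y(y_i)\ge u-1,\ G_i^c]\to0.\tag{11}$$

On $G_i$, every point of $D_i$ with $Y\ge u-1$ is within $C\delta^{1/2}$ of $x_i$, and so lies in $S_i$. Thus $y_i$ maximizes $Y$ on $D_i$ and is a peak.

Conversely, let $y$ be a peak with $Y(y)\ge u-1$. Set

$$I(y)=\{i:r(x_i,y)\ge1-6\delta\},\qquad \omega(y)=\sum_i\pi_i\,1\{G_i,\ y_i=y\}.$$

Only $i\in I(y)$ contribute to this sum, and $I(y)\subset J_i$ for each of them. Hence $\omega(y)\le1$. Call $y$ *regular* if no $B_i$ with $i\in I(y)$ occurs. In that case, for each $i\in I(y)$ we have $r(y,y_i)\ge1-3\delta$, so that $y_i=y$ and $G_i$ holds. By (6) and (10), $\omega(y)=1-o(1)$ uniformly over regular peaks.

Two peaks within $\delta$ of each other would both maximize $Y$ on a closed ball of radius $2\delta$ about some $x_i$. So the peaks are almost surely $\delta$-separated. The expected number of irregular peaks is therefore at most $\exp(C\delta^5u^2)\sum_iP(B_i)$, which tends to zero.

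Define

$$\nu(z)=\sum_iE[\pi_i;Z_i>z],\qquad Z=u(M-u),\qquad Z_i'=u\big(\max_{S\setminus D_i}Y-u\big).$$

Summing $\omega$ over the peaks and using (11), we find for fixed $z$ that

$$\Lambda(u+z/u)=(1+o(1))\,\nu(z)+o(1).\tag{12}$$

On $G_i$, the point $y_i$ is the global maximizer exactly when $Z_i'\le Z_i$. Evaluating $\omega$ at the global maximizer therefore gives, for bounded $\psi$ of compact support,

$$E\psi(Z)=\sum_iE[\pi_i\psi(Z_i);\ Z_i'\le Z_i]+o(1).\tag{13}$$

*The form of $\nu$.* The Cameron–Martin formula states that, for a nonnegative functional $H$,

$$EH(Y)=E\Big[H\Big(Y+\frac tu\,r(x_i,\cdot)\Big)\exp\Big\{-\frac tuY(x_i)-\frac{t^2}{2u^2}\Big\}\Big].$$

Fix $z$ and $z'$. Take $H=\pi_i1\{Z_i>z'\}$ and $t=z'-z+\delta^{1/2}$, and restrict the expectation on the right to $G_i\cap\{Z_i>z\}$. On this event $|Y(x_i)-u|\le8\delta u$, and the value of $Z_i$ after the shift exceeds $z+t-6\delta|t|\ge z'$. The shift changes $\log\pi_i$ by at most $2\delta|t|$. Summing over $i$ and using (11) gives

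$$\nu(z')\ge(e^{z-z'}+o(1))\,\nu(z)-o(1).$$

Since $z$ and $z'$ can be interchanged,

$$\nu(z)=(e^{-z}+o(1))\,\nu(0)+o(1).\tag{14}$$

*Near and far values.* For Lipschitz functions $H,H'$ of finitely many values of $Y$ one has ([1], Chapter 2)

$$\operatorname{Cov}(H,H')=\int_0^1\sum_{y,y'}r(y,y')\,E\big[\partial_yH(Y)\,\partial_{y'}H'(tY+(1-t^2)^{1/2}Y^*)\big]\,dt,\tag{15}$$

where $Y^*$ is an independent copy of $Y$. Let $\psi\ge0$ be smooth with support in $[z,z']$. Let $\chi$ be a Lipschitz function with values in $[0,1]$.

We apply (15) to $H=\pi_i\psi(Z_i)$ and $H'=\chi(Z_i')$, first taking the maxima over finite sets and then letting these sets become dense. The variable $H$ involves only points $y$ with $r(x_i,y)\ge\frac14$, and $H'$ involves only points outside $D_i$. So every correlation in (15) is at most $\eta$ in absolute value. Moreover, with constants depending on $\psi$ and $\chi$,

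$$\sum_y|\partial_yH|\le Cu\,\pi_i1\{Z_i>z-1\},\qquad\sum_{y'}|\partial_{y'}H'|\le Cu.$$

The absolute values of the covariances thus sum over $i$ to at most $C\eta u^2\nu(z-1)$. Also, uniformly in $i$,

$$P(Z_i'\ne Z)\le P\big(\sup_{D_i}Y>u/2\big)+P(M\le u/2)\to0.$$

Together with (14), these facts give

$$\sum_iE[\pi_i\psi(Z_i)\chi(Z_i')]=\nu(0)\,E\chi(Z)\int\psi(t)e^{-t}dt+o(1+\nu(0)).\tag{16}$$

If $\chi=0$ on $[z,\infty)$, the left side of (16) is at most the sum in (13). If $\chi=1$ on $(-\infty,z']$, it is at least that sum.

First use the upper bound with $[z,z']=[1,2]$ and $\chi=1$ on $(-\infty,0]$. Since $P(Z\le0)=e^{-1}$, it shows that $\nu(0)$ is bounded. Now pass to a subsequence along which $\nu(0)\to\nu_0$ and the distribution function of $Z$ converges, at continuity points, to a right continuous nondecreasing function $F$. Letting $\chi$ approach indicators, we get

$$\nu_0F(z-)\int\psi(t)e^{-t}dt\ \le\ \int\psi\,dF\ \le\ \nu_0F(z')\int\psi(t)e^{-t}dt.$$

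Hence $F$ is absolutely continuous and $F'(z)=\nu_0e^{-z}F(z)$. Since $P(Z>z)\le\Lambda(u+z/u)$, relations (12) and (14) show that $F(+\infty)=1$. So $F(z)=\exp(-\nu_0e^{-z})$, and $F(0)=e^{-1}$ forces $\nu_0=1$. This proves both parts of (5). ∎

We return to density estimates, for which the following assumptions are made.

**A1.** One of two cases holds.

(i) $w(x)=\prod_j\kappa(x_j)$, where $\kappa$ is a fixed, three times continuously differentiable function on the line that vanishes outside $[-\frac12,\frac12]$ and has integral one. Here we put $K=[-\frac12,\frac12]^k$.

(ii) $w$ is the indicator of a convex body $K$ of volume one that contains the ball of radius $1/(2k)$ about the origin.

The set $x-bK$ is called the *window* at $x$.

**A2.** $f=f_0q$, where $q>0$ on $Q$. In case (ii), $f_0\equiv1$. In case (i), $f_0(x)=\prod_jg_j(x_j)$, where the $g_j$ are positive measurable functions with $g_j(t)\le Ag_j(t')$ for $|t-t'|\le b$, and $A$ is fixed. There is a sequence $\varepsilon_n=o((\log n)^{-4})$ such that, for all $x\in Q$,

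$$\sup_{y\in x-bK}|q(y)/q(x)-1|\le\varepsilon_n,\qquad P(X_1\in x-bK)\le\varepsilon_n.$$

**A3.** $b\le1$ and $L=\log(k^{1/2}/b)\to\infty$.

Assumptions A2 and A3, and the bound $s_n=o((\log n)^{-5})$, hold when $k$ and $w$ are fixed, $f$ is a fixed positive continuously differentiable density, and $b=n^{-\alpha}$ with $0<\alpha<1/k$. In case (i) they also hold when $b$ is fixed, $C\log\log n\le k\le c\log n$, and the coordinates of $X_1$ are independent with a fixed common density on $[-b/2,1+b/2]$ that is bounded away from zero and infinity.

*The approximating field.* Let $W$ be white noise on $R^k$. For $x\in[0,1/b]^k$ put

$$U(x)=\frac1{N(x)}\int w(x-y)f_0(by)^{1/2}\,dW(y),\qquad N(x)^2=\int w(x-y)^2f_0(by)\,dy.\tag{17}$$

From now on $r$ is the correlation of $U$. We claim that $|r(x,y)|<1$ for $x\ne y$, and that

$$1-r(x,y)\le\|x-y\|,\qquad|r(x,y)|\le\exp(1-c\|x-y\|)\tag{18}$$

for a norm such that $\|h\|\le Ck^2|h|$ and whose unit ball $\Pi$ has volume at most $(C/k)^{k/2}$.

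In case (i), let $e_j(t)$ be the function $\kappa(t-\cdot)$ normalized to length one in $L^2(g_j(by)dy)$. Then $r(x,y)=\prod_j\langle e_j(x_j),e_j(y_j)\rangle$. The weight $g_j(by)$ varies by a factor of at most $A^2$ on intervals of length two. It follows that the first three derivatives of $e_j$ have bounded length.

The speed $|e_j'(t)|$ is the distance of $\kappa'(t-\cdot)$ from the span of $\kappa(t-\cdot)$, divided by the length of the latter. Similarly, $1-\langle e_j(t),e_j(t')\rangle^2$ is the squared distance of $e_j(t)$ from the span of $e_j(t')$. Comparison with the unweighted norm bounds the first quantity below by $c$, and the second by $c|t-t'|^2$ when $|t-t'|\le1$. For $|t-t'|>1$ the inner product vanishes. Therefore

$$1-r(x,y)\le C|x-y|^2,\qquad|r(x,y)|\le\exp(-c|x-y|^2),\tag{19}$$

and the claim holds with a fixed multiple of the Euclidean norm.

In case (ii), use the norm of Theorem C. If $l(y)$ is the length of the chord of $K$ through $y$ parallel to $h$, then

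$$r(x,x+h)=\operatorname{vol}(K\cap(K+h))=\int_{h^\perp}(l(y)-|h|)_+\,dy.$$

This is at least $1-\|h\|$, with equality to first order as $h\to0$ along a ray. By the Brunn–Minkowski inequality it is log-concave in $h$, and so it is at most $e^{-\|h\|}$ (compare [15]). The surface area of $K$ is at most $k$ divided by its inradius, which gives $\|h\|\le k^2|h|$. The claim follows from Theorem C.

We apply Theorem 1 to the field $\pm U(x)$ on $[0,1/b]^k\times\{+,-\}$. Thus $u$ is the $e^{-1}$ quantile of $\max|U|$. By (18) and Dudley's bound, $U$ has continuous paths and

$$E\sup_{\|y-x\|\le R}|U(y)|\le C\{k\log(2+R)\}^{1/2}.\tag{20}$$

Define $L'$ by $e^{kL'}=b^{-k}/\operatorname{vol}\Pi$, so that $L'\ge L-C$. A maximal subset of $[0,1/b]^k$ that is $L'$-separated in the norm has at least $(e^{L'}/L')^k$ points. Their correlations tend to zero uniformly, so the Sudakov–Fernique inequality gives

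$$u^2\ge(2-o(1))kL'\ge(2-o(1))kL.\tag{21}$$

The cube is covered by $(Ck^3/b)^k$ translates of $\Pi$. Hence (20) and Borell's inequality give $u^2\le Ck\log(Ck/b)$. If $\Pi\subset[-C,C]^k$, a comparison of volumes shows that $C^ke^{kL'}$ translates suffice, and then

$$u^2\sim2kL'.\tag{22}$$

In case (i) this applies, with $L'=L+O(1)$.

Take $\eta=u^{-3}$. By (18) each set $D(x)$ has radius at most $C\log u$ in the norm. So the left side of (4) is at most $C(k\log\log u)^{1/2}$. The ratio $y=u^2/k$ tends to infinity and eventually exceeds $L\ge\frac12\log k$. Thus $\log u\le2y$, and $k\log\log u=o(u^2)$. The hypotheses of Theorem 1 are satisfied.

*The mean number of peaks in case (i).* This step follows the Euler characteristic method of Taylor, Takemura and Adler [19], with estimates that are uniform in $k$. Critical points were also counted in growing dimension by Subag and Zeitouni [17], to find the extremes of spherical spin glasses.

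Let $T_j=\int_0^{1/b}|e_j'(t)|\,dt$, and let $V_j$ be the $j$th elementary symmetric function of $T_1,\dots,T_k$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $H_j$ be the monic Hermite polynomials orthogonal under $\phi$. Set

$$\Psi(v)=1-\Phi(v)+\phi(v)\sum_{j=1}^k(2\pi)^{-j/2}V_jH_{j-1}(v).\tag{23}$$

We show that, uniformly in $v\ge u-1$,

$$\Lambda(v)=(2+o(1))\,\Psi(v).\tag{24}$$

Parametrize each $e_j$ by arc length. Then $U$ is a field on the box $\prod_j[0,T_j]$, the bounds (19) persist, and

$$|e_j|=|e_j'|=1,\qquad\langle e_j,e_j'\rangle=\langle e_j',e_j''\rangle=0,\qquad\langle e_j,e_j''\rangle=-1.$$

The variable $U(x)$ corresponds to the tensor product of the $e_j(x_j)$. It follows that, at every point, $\nabla U$ is standard normal and independent of $(U,\nabla^2U)$. Also $\nabla^2U+UI$ is independent of $U$, and $E[U_{ij}U_{lm}]$ is symmetric in all four indices.

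The derivatives of $U$ of order at most three in a unit direction $\theta$ have bounded variance. For instance, the third derivative is

$$\sum_i\theta_i^3U_{iii}+3\sum_i\theta_i^2\sum_{j\ne i}\theta_jU_{iij}+6\sum_{i<j<l}\theta_i\theta_j\theta_lU_{ijl}.$$

The last sum and each inner sum have orthogonal terms, and the triangle inequality handles the rest. By polarization the same bound holds for mixed directional derivatives. Consequently $\partial_\theta^2U(x)$ is Lipschitz in $(\theta,x)$ in mean square, with a constant free of $k$, and $U$ has twice continuously differentiable paths.

Fix $x$ in an open face $\mathcal F$ of the box, of dimension $j$. Condition on $U(x)=t\ge u-1$ and on the vanishing of the gradient along $\mathcal F$. Then $U=t\,r(x,\cdot)+U^0$, where $U^0$ is the centered residual of a Gaussian regression. Choose a constant $R$ such that $|r|<\frac12$ at Euclidean distances beyond $R$. Using the operator norm, put

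$$\zeta=\sup_{|y-x|\le R}\big\{|U^0(y)|+\|\nabla^2U^0(y)\|_{\rm op}\big\}.$$

Regression does not increase the variance of any linear functional. So $E\zeta\le Ck^{1/2}$ by the Sudakov–Fernique inequality, and

$$P(\zeta>y)\le e^{-cy^2}\qquad\text{for }y\ge Ck^{1/2}.\tag{25}$$

Call $x$ *outward* if $\langle\nabla U(x),y-x\rangle\le0$ for all $y$ in the box. This is necessary for $(x,+)$ to be a peak. It is also sufficient when $\zeta<c_1t$, for a small constant $c_1<1$. Indeed, for $|y-x|\le R$, Taylor's formula and (19) then give

$$U(y)\le te^{-c|y-x|^2}+\tfrac12\zeta|y-x|^2\le t.$$

Where $r(x,y)\le-\frac12$, (19) also gives $-U(y)\le(1-c)t+\zeta\le t$.

Let $\Xi$ be the Hessian of $U^0$ at $x$ along $\mathcal F$. By the Kac–Rice formula ([2], Theorem 6.4), the mean number of peaks $(x,+)$ above $v$ with $x\in\mathcal F$ is

$$(2\pi)^{-j/2}\int_{\mathcal F}dx\int_v^\infty\phi(t)\,E\big[\,|\det(tI-\Xi)|;\ (x,+)\text{ is a peak}\,\big]\,dt,\tag{26}$$

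where the expectation is the conditional one. At a vertex the determinant is one and there is no integration over $x$.

The event that $x$ is outward has probability $2^{j-k}$ and is independent of $\Xi$. By Wick's formula and the symmetry noted above, the nonempty principal minors of the unconditioned Hessian have mean zero. Hence the polynomial $P(t)=E\det(tI-\Xi)$ satisfies $\int P(t+y)\phi(y)\,dy=t^j$. This identifies $P$ as $H_j$.

When $\zeta<c_1t$ the determinant is positive. So the expectation in (26) differs from $2^{j-k}H_j(t)$ by at most

$$2E[(t+\zeta)^j;\ \zeta\ge c_1t]\le2t^jE[e^{k\zeta/t};\ \zeta\ge c_1t]\le t^je^{-ct^2},$$

by (25) and the fact that $t^2/k\to\infty$. The zeros of $H_j$ lie in $[-2j^{1/2},2j^{1/2}]$, so $H_j(t)\ge(t/2)^j$. The relative error is therefore at most $2^ke^{-ct^2}$, which tends to zero. The faces of dimension $j$ have total volume $2^{k-j}V_j$, and $\int_v^\infty H_j\phi=H_{j-1}(v)\phi(v)$ for $j\ge1$. Summing over the faces and the two signs proves (24).

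*Passage from $Y_n$ to $U$.* Consider either case again, and now assume that $s_n=o((\log n)^{-5})$. By (3), $s_n^{-2}\le nP(X_1\in x-bK)$ for every $x\in Q$. In case (i) there are at least $\max(2,1/b)^k$ windows with disjoint interiors. In case (ii), $f\ge(1-\varepsilon_n)\inf_Qf$ on $Q-bK$, a set of volume at least $(1+b)^k$. In both cases it follows that

$$\max(2,1/b)^k\le2ns_n^2.\tag{27}$$

Thus $k=O(\log n)$, $1/b\le n$ and $u=O(\log n)$.

Write $w_x=w((x-X_1)/b)$. Assumption A2 and the Schwarz inequality give $(Ew_x)^2\le\varepsilon_nEw_x^2$ and

$$Ew_xw_y=b^k\{q(x)q(y)\}^{1/2}N(x/b)N(y/b)\{r(x/b,y/b)+O(\varepsilon_n)\}.$$

So the covariances of $Y_n$ and $U(\cdot/b)$ differ by $O(\varepsilon_n)$.

Take the grid of mesh $n^{-5}$ in $Q$. It has $p=(n^5+1)^k$ points, and $\log p=O(\log^2n)$. Apply Theorem A to the values of $\pm Y_n$ on the grid, with $B=2n^{1/2}s_n$. The distribution functions of the grid maxima of $|Y_n|$ and $|U(\cdot/b)|$ differ by at most

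$$C(s_n^2\log^{10}n)^{1/4}+C(\varepsilon_n\log^4n)^{1/2}\to0.\tag{28}$$

It remains to remove the grid. Let $x'$ be the grid point nearest to $x$, so that $|x-x'|/b\le k^{1/2}n^{-4}$. By (18) and the inequalities of Dudley and Borell,

$$\sup_x|U(x/b)-U(x'/b)|=O_p(1/n).$$

The windows at $x$ and $x'$ intersect, and the partial derivatives of $\log N$ are bounded. Hence $\sigma_n(x)/\sigma_n(x')=1+O(\varepsilon_n+1/n)=1+o(u^{-2})$. Finally consider

$$|(f_n-Ef_n)(x)-(f_n-Ef_n)(x')|\,/\,\sigma_n(x').\tag{29}$$

In case (i) this is at most $Cks_nn^{-3}$, because $|\nabla w|\le Ck^{1/2}\|w\|_\infty$.

In case (ii) put $t=2k^{3/2}n^{-4}$. All windows with nearest grid point $x'$ contain $x'-b(1-t)K$ and lie in $x'-b(1+t)K$. By A2, the points belonging to some but not all of them form a set of probability at most $n^{-3}$. The chance that one of these $p$ sets holds $3k$ observations is at most $pn^{-6k}$, which tends to zero. Otherwise (29) is at most $(3k+1)s_n$ for all $x$.

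In both cases (29) is uniformly $o_p(1/u)$. So $u(M_n-u)$ has the same limit law as $u(\max|U|-u)$, and this law is given by (5).

The $e^{-2}$ quantile of $\max|U|$ equals $u-(\log2+o(1))/u$. In case (i) so does the largest root of $\Psi=1$, by (5) and (24), since $\Psi$ decreases beyond $2k^{1/2}$. We have proved the following result.

**THEOREM 2.** *Assume A1–A3 and $s_n=o((\log n)^{-5})$. Let $d_n$ be the $e^{-2}$ quantile of $\max|U|$, with $U$ as in (17). Then $d_n^2\ge(2-o(1))kL$, and for every real $z$,*

$$P[d_n(M_n-d_n)\le z]\to\exp(-2e^{-z}).\tag{30}$$

*In case (i), $d_n^2\sim2k\log(k^{1/2}/b)$, and $d_n$ may be taken to be the largest root of $\Psi(d_n)=1$, where $\Psi$ is given by (23).*

When $f_0\equiv1$, the constant $d_n$ does not depend on $f$. One may then also replace $\sigma_n(x)^2$ in (2) by $f(x)\int w^2/(nb^k)$, which is the standardization of [14].

For case (i) with $f_0\equiv1$, all the $T_j$ equal $T=b^{-1}(\int\kappa'^2/\int\kappa^2)^{1/2}$. Put

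$$\ell=\log(1/b),\qquad\beta=(2k\ell)^{1/2},\qquad\tau=(2\pi)^{-1/2}T,\qquad\Gamma=\log\{\phi(\beta)\tau^k\beta^{k-1}\}.$$

The scaling and centering constants of [14] are $\beta$ and $\beta+\Gamma/\beta$.

**COROLLARY.** *In case (i) of Theorem 2, let $f_0\equiv1$ and $b\to0$. Then $\beta(M_n-\beta-\Gamma/\beta)$ has the limit distribution function $\exp(-2e^{-z})$ if and only if*

$$k\,\{\log\log(1/b)\}^2=o(\log(1/b)).\tag{31}$$

*For $b=n^{-\alpha/k}$ with $0<\alpha<1$ fixed, this means $k=o((\log n)^{1/2}/\log\log n)$.*

By convergence of types, the limit holds exactly when $\beta/d_n\to1$ and $\Psi(\beta+\Gamma/\beta)\to1$. The first condition says that $\log k=o(\ell)$. This is also implied by (31), so we may assume it. The zeros of $H_j$ are symmetric about the origin, so $v^j\exp(-Ck^2/v^2)\le H_j(v)\le v^j$ for $j\le k$ and $v\ge4k^{1/2}$. Therefore

$$e^{-Ck^2/v^2}\le\frac{\Psi(v)}{\phi(v)\tau^kv^{k-1}}\le\Big(1+\frac1{\tau v}\Big)^k.$$

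Since $\Gamma=(k-1)\log\beta+O(k)$, substitution gives

$$\log\Psi(\beta+\Gamma/\beta)=-\frac{(k-1)^2(\log\beta)^2}{4k\ell}+O\Big(\frac{k\log\beta}{\ell}\Big).$$

This tends to zero exactly when $k(\log\beta)^2/\ell\to0$, which is equivalent to (31).

The condition on $s_n$ can be replaced by a sharp one when $k$ is of order $\log n$ and $\kappa$ has a single nondegenerate peak. By this we mean that

$$|\kappa(t)|\le\kappa(0)e^{-ct^2}\qquad\text{for all }t.\tag{32}$$

**THEOREM 3.** *Assume A1(i), (32), and A2 with $f_0\equiv1$. Let $b\le1$ be fixed and $\liminf k/\log n>0$. Let $d_n$ be the largest root of $\Psi=1$, so that $d_n^2\sim k\log k$, and suppose that $s_n/d_n\to\theta<\infty$. If $\theta<1$, then (30) holds. If $\theta\ge1$, then $M_n/d_n\to\theta$ in probability. In particular, (30) fails when $\theta>1$.*

PROOF. Inequality (27) remains valid, so $k$ is of exact order $\log n$. Since $b$ is fixed, $f$ and $\sigma_n$ are constant on $Q$ up to a factor $1+o(1)$. Also $f\le b^{-k}$ on $Q-bK$ for large $n$, by A2.

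Let $w_1$ be $w$ truncated at the levels $\pm k^{-7}w(0)$, and let $w_2=w-w_1$. Split $Y_n=Y^1+Y^2$ accordingly, keeping the divisor $\sigma_n$. By (32), $w_2$ vanishes outside a ball of radius $R=C(\log k)^{1/2}$. A ball of radius $2R$ has volume $\exp\{-(\frac12-o(1))k\log k\}$, which is smaller than every negative power of $n$.

Consequently the centering term and the variance of $Y^2$ are uniformly $O(n^{-2})$. Also, with probability tending to one, no two observations in $Q-bK$ are within $2bR$ of each other. Let $\mathcal E$ be the set of points of $Q$ within $bR$ of an observation. With probability tending to one we then have

$$|Y^2|\le s_n+1/n\ \text{ on }\mathcal E,\qquad|Y^2|\le1/n\ \text{ on }Q\setminus\mathcal E.\tag{33}$$

The summands of $Y^1$ are bounded by $2k^{-7}s_n\le k^{-6}$. Its covariances differ from those of $U(\cdot/b)$ by $O(\varepsilon_n+1/n)$, and truncation does not increase the Lipschitz constant of $w$. So the estimates (28) and (29) apply to $Y^1$, and $\max|Y^1|$ satisfies (30).

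Next we show that

$$\sup_{\mathcal E}|Y^1|=o_p(d_n).\tag{34}$$

Fix $i$, and replace $X_i$ in $Y^1$ by an independent copy. This changes $Y^1$ by at most $2k^{-6}$. Condition on $X_i$, and let $Z$ be the largest absolute value of the modified field at grid points within $2bR$ of $X_i$.

By Theorem A and (20), the median of $Z$ is at most $C(k\log\log k)^{1/2}=o(d_n)$. Bernstein's inequality gives $EZ=O(k)$. Theorem B, with $B=k^{-6}$, then shows that $EZ$ is within a constant of the median. It also shows that $P(Z>\delta d_n)\le C\exp(-c\delta^2d_n^2)$ for each fixed $\delta>0$ and large $n$. Since $n=e^{O(k)}$, the sum of these probabilities over $i$ tends to zero. The bound on (29) removes the grid, and (34) follows.

If $\theta<1$, relations (33) and (34) show that $M_n=\max|Y^1|+O_p(1/n)$. This gives (30).

If $\theta\ge1$, they give $M_n\le(\theta+o_p(1))d_n$. For the reverse inequality, note from (3) that

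$$n\inf_Qf\ge c\,s_n^{-2}\Big\{\kappa(0)^2\Big/\int\kappa^2\Big\}^k\to\infty.$$

So with probability tending to one some $X_i$ lies in $Q$. At that point $Y^2=(1+o(1))s_n$, and (34) completes the proof. ∎

For example, let the observations be uniform on $[-b/2,1+b/2]^k$. Then $s_n^2\sim\gamma^k/n$, where $\gamma=(1+1/b)\,\kappa(0)^2/\int\kappa^2$. The critical sample size is thus

$$n^*=\frac{\gamma^k}{k\log k}.$$

The law (30) holds if $n/n^*$ tends to a constant greater than one, and it fails if $n/n^*$ tends to a positive constant less than one. The limit law at $\theta=1$ is not determined here.

For convex windows we have no closed form for $d_n$, but (21) and (22) permit a comparison of shapes. The norm of Theorem C is a bounded multiple of $|h|$ for the ball, and it is $\sum_j|h_j|$ for the cube. Hence $d_n^2\sim2k\log(k^{1/2}/b)$ for the ball and $d_n^2\sim2k\log(k/b)$ for the cube. By (21), no convex window of the same volume does better than the ball to first order. When $b$ is fixed and $k\to\infty$ under the conditions of Theorem 2, the cubic window mentioned at the end of [14] has a maximal deviation asymptotically $2^{1/2}$ times that of the ball.

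## REFERENCES

[1] ADLER, R. J. and TAYLOR, J. E. (2007). *Random Fields and Geometry.* Springer, New York.

[2] AZAÏS, J.-M. and WSCHEBOR, M. (2009). *Level Sets and Extrema of Random Processes and Fields.* Wiley, Hoboken.

[3] BERMAN, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* **35** 502–516.

[4] BICKEL, P. J. and ROSENBLATT, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

[5] BIROLI, G. and MÉZARD, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

[6] CATTANEO, M. D. and YU, R. (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

[7] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** 1564–1597.

[8] CHERNOZHUKOV, V., CHETVERIKOV, D., KATO, K. and KOIKE, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* **50** 2562–2586.

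[9] KIM, J. and POLLARD, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

[10] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[11] MITTAL, Y. and YLVISAKER, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Process. Appl.* **3** 1–18.

[12] PETTY, C. M. (1971). Isoperimetric problems. In *Proc. Conf. Convexity and Combinatorial Geometry* 26–41. Univ. of Oklahoma.

[13] RIO, E. (1994). Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* **98** 21–45.

[14] ROSENBLATT, M. (1976). On the maximal deviation of $k$-dimensional density estimates. *Ann. Probab.* **4** 1009–1015.

[15] SCHMUCKENSCHLÄGER, M. (1992). The distribution function of the convolution square of a convex symmetric body in $R^n$. *Israel J. Math.* **78** 309–334.

[16] SIEGMUND, D. and YAKIR, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* **6** 191–213.

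[17] SUBAG, E. and ZEITOUNI, O. (2017). The extremal process of critical points of the pure $p$-spin spherical spin glass model. *Probab. Theory Related Fields* **168** 773–820.

[18] TALAGRAND, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126** 505–563.

[19] TAYLOR, J., TAKEMURA, A. and ADLER, R. J. (2005). Validity of the expected Euler characteristic heuristic. *Ann. Probab.* **33** 1362–1396.
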